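# Kernel regression for time series: a short proof of asymptotic normality and uniform consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the main theorem of Bierens (1987) on the Nadaraya-Watson estimator for stationary data that are geometrically ν-stable with respect to a φ-mixing base. The regressors may be continuous, discrete, or mixed. With $d\ge1$ continuous regressors and window width $\gamma$, asymptotic normality is proved for martingale difference errors, Lipschitz kernels, and $n\gamma^d/\log(1/\gamma)\to\infty$. Truncation reduces the problem to one elementary covariance inequality and removes the original fourth and eighth moment conditions. The same inequality gives the uniform rate when $\gamma^d\sqrt n\to\infty$ and the Fourier transform of the kernel has a positive absolute moment. The mixed case requires a summability condition. Examples show that the printed theorem fails if the restriction on the kernel, the window width, or the mixed case is omitted.

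## 1 Introduction

The kernel regression estimator of Nadaraya (1964) and Watson (1964) has the same first-order behavior for many time series as for independent data. The most general statement of this kind in Bierens (1987) is his Theorem 4.2.1. It extends the uniform consistency results (part I) and the asymptotic normality results (part II) of that chapter to ν-stable, or near epoch dependent, processes. Below, numbers with the prefix B refer to that chapter.

A feature of the theorem is that it assumes no joint density for regressors at different dates, and no mixing of the data themselves. Robinson (1983) treats strongly mixing data. So do Schafgans and Zinde-Walsh (2026), who use large and small blocks and a bound on joint probabilities. Other forms of weak dependence are studied by Ango Nze, Bühlmann, and Doukhan (2002). For near epoch dependence, see Andrews (1995), Lu and Linton (2007), and Li, Lu, and Linton (2012). The last paper obtains sharper uniform rates under different assumptions.

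The difficult step in Bierens's proof is Lemma B4.1.2. Its proof compares the variance of a kernel sum with that of an approximating sum. This takes four estimates, single and double Fourier inversions, and an optimization over the depth of the approximation.

We avoid that lemma by truncating first. Every variance needed for asymptotic normality is then the variance of a sum of bounded Lipschitz functions of the data. The first $O(\log(1/\gamma))$ autocovariances are bounded by Cauchy-Schwarz, and the rest by an inequality whose proof takes a few lines. Part II thus needs no Fourier analysis. It also no longer needs $Eu_t^8<\infty$, $Eg(x_t)^4<\infty$, or Assumption B4.1.3. The same inequality yields part I, for which Bierens refers to his 1983 paper, and the discrete and mixed cases, which he leaves to the reader.

The printed theorem needs three qualifications. Section 5 shows that it is false if any one of them is omitted.

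1. *The window width.* The original proof takes $\gamma\propto n^{-\tau}$ with $0<\tau<1/k$; see (B4.2.6). We need only $n\gamma^k/\log(1/\gamma)\to\infty$.
2. *The kernel.* The original proof uses (B4.1.13), a finite first absolute moment of the Fourier transform, although (B4.2.2) asks only for integrability. We need less than that first moment: any positive moment in part I, and Lipschitz continuity in part II.
3. *The mixed case.* If the discrete regressors take infinitely many values, the bounds assumed for each value need some uniformity. We impose a summability condition.

Part I is understood for $\gamma^k\sqrt n\to\infty$, which is the range in which its bound asserts consistency.

The tools are classical. The decomposition of the estimator and the use of martingales are Bierens's. The Fourier bound for a supremum is due to Parzen (1962) and was used by Bierens (1983). The covariance inequality is of the type found in Ibragimov (1962) and Billingsley (1968, Section 21). Testing dependence on Lipschitz functions is the approach of Doukhan and Louhichi (1999); compare also Yuan and Spindler (2022, Propositions 3 and 4). The positivity argument for even moments in Section 4.2 is a familiar device of harmonic analysis, associated with Wiener and with Hardy and Littlewood. Our contribution is the reduction of the theorem to these tools.

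The paper is organized as follows. Section 2 derives both conclusions for continuous regressors from two variance bounds that are immediate for i.i.d. data. Section 3 admits discrete regressors. Section 4 states the main theorem and verifies the two bounds for time series. Section 5 contains the counterexamples, on which nothing else depends.

## 2 The continuous case

### 2.1 Introduction

Let $(y_t,x_t)$ be strictly stationary in $R\times R^k$ with $E|y_t|<\infty$, and put
$$g(x_t)=E(y_t\mid x_t),\qquad u_t=y_t-g(x_t),\qquad \sigma^2(x)=E(u_t^2\mid x_t=x).$$
The window width $\gamma=\gamma_n$ satisfies $\gamma\to0$ and $N=n\gamma^k\to\infty$. The estimator is
$$\hat g(x)=\frac{\sum y_tK_t(x)}{\sum K_t(x)},\qquad K_t(x)=K\Big(\frac{x-x_t}{\gamma}\Big).$$
Unmarked sums run over $t=1,\dots,n$. The letter $C$ denotes constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Fix an integer $m\ge2$.

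**Assumption 2.1.1.**

- (I) $x_t$ has a density $h$. The functions $h$ and $gh$ have bounded continuous derivatives of orders $0,\dots,m$.
- (II) $\sigma^2h$ is bounded and continuous, and $E(|u_t|^{2+\delta}\mid x_t=x)h(x)$ is bounded for some $\delta>0$.
- (III) $K$ is bounded and measurable, $\int|z|^m|K(z)|dz<\infty$, $\int K=1$, and the moments of $K$ of orders $1,\dots,m-1$ vanish.

These conditions are among those of Theorems B2.2.1 and B2.2.2. Expectations are computed by the substitution
$$E\,F(x_t)J\Big(\frac{x-x_t}{\gamma}\Big)=\gamma^k\int (Fh)(x-\gamma z)J(z)\,dz.\tag{2.1.1}$$
For $F=h$ and $F=gh$, Taylor's theorem and dominated convergence give
$$\gamma^{-m}\Big\{\int F(x-\gamma z)K(z)dz-F(x)\Big\}\to DF(x)=\frac{(-1)^m}{m!}\int (z'\nabla)^mF(x)\,K(z)\,dz,\tag{2.1.2}$$
and the left side is bounded uniformly in $x$ and $\gamma$. Put $b=D(gh)-g\,Dh$.

### 2.2 Asymptotic normality

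Suppose that the errors are martingale differences:
$$E(u_t\mid x_t,y_{t-1},x_{t-1},y_{t-2},\dots)=0.\tag{2.2.1}$$
We use the following form of the central limit theorem of McLeish (1974). His short proof is given in the Appendix.

**Lemma 2.2.1.** *For each $n$ let $\zeta_1,\dots,\zeta_n$ be martingale differences. If $E\max_t\zeta_t^2\to0$ and $\sum\zeta_t^2$ tends in probability to a constant $s^2$, then $\sum\zeta_t\to\mathcal N(0,s^2)$ in distribution.*

Fix a finite set $\Lambda$ of points at which $h>0$, and a linear combination $W_t=\sum_{x\in\Lambda}\kappa_xK_t(x)$. Let $\tau(a)=\max(-1,\min(a,1))$. For fixed $x\in\Lambda$ and $M>0$, consider the three arrays
$$f_{1t}=K_t(x),\qquad f_{2t}=\gamma^{-1}\tau\big(g(x_t)-g(x)\big)K_t(x),\qquad f_{3t}=\min(u_t^2,M)\,W_t^2.\tag{2.2.2}$$
Since $g=gh/h$ is differentiable at $x$, we have $|\tau(g(z)-g(x))|\le C|z-x|$ for all $z$. Hence (2.1.1) gives $Ef_{it}^2=O(\gamma^k)$ for $i=1,2,3$.

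Apart from (2.2.1), all we need to know about the dependence is that
$$\operatorname{var}\sum f_{it}=O(N\ell)\quad(i=1,2,3),\qquad\text{where }\ell=\ell_n=o(N)\text{ and }\gamma^2\ell\to0.\tag{2.2.3}$$
For i.i.d. data this holds with $\ell=1$. Now write
$$\hat g(x)-g(x)=\frac{B+\sum u_tK_t(x)}{\sum K_t(x)},\qquad B=\sum\{g(x_t)-g(x)\}K_t(x).$$

*The denominator.* By (2.1.1), (2.1.2), and (2.2.3), $N^{-1}\sum K_t(x)\to h(x)$ in probability.

*The bias term.* By (2.1.2), $EB=N\gamma^m\{b(x)+o(1)\}$. Truncation has no effect when $x_t$ lies within some fixed distance $\varepsilon$ of $x$. As $h$ and $gh$ are bounded,
$$E\Big|B-\gamma\sum f_{2t}\Big|\le CN\int_{|z|>\varepsilon/\gamma}|K(z)|dz=o(N\gamma^m).$$
The standard deviation of $\gamma\sum f_{2t}$ is $O(\gamma\sqrt{N\ell})=o(\sqrt N)$. Therefore
$$B=N\gamma^m\{b(x)+o_p(1)\}+o_p(\sqrt N).$$

*The noise term.* The variables $\zeta_t=u_tW_t/\sqrt N$ are martingale differences for the fields generated by $x_{t+1}$ and $(y_r,x_r)_{r\le t}$. By (2.1.1),
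$$E\sum\zeta_t^2\to s^2=\sum_{x\in\Lambda}\kappa_x^2\,\sigma^2(x)h(x)\int K^2 .$$
Indeed, the cross term for $x\ne\tilde x$ is at most $C\int|K(z)K(z+(\tilde x-x)/\gamma)|dz$, which tends to zero because $K\in L^2$.

Next, $\sum\zeta_t^2=N^{-1}\sum f_{3t}+R$, where
$$R=N^{-1}\sum(u_t^2-M)^+W_t^2,\qquad ER\le CM^{-\delta/2}.\tag{2.2.4}$$
Consequently
$$E\Big|\sum\zeta_t^2-E\sum\zeta_t^2\Big|\le O\big(\sqrt{\ell/N}\big)+2ER,\qquad E\max_t\zeta_t^2\le CM/N+ER.$$
Letting $n\to\infty$ and then $M\to\infty$ verifies both conditions of Lemma 2.2.1. Since the $\kappa_x$ are arbitrary, the Cramér-Wold device and Slutsky's theorem give:

**Theorem 2.2.1.** *Let Assumption 2.1.1 hold. Suppose that (2.2.1) holds and that (2.2.3) holds for all the arrays (2.2.2), as is the case for i.i.d. data. Then, for $x\in\Lambda$,*
$$\hat g(x)-g(x)=\gamma^m\Big\{\frac{b(x)}{h(x)}+o_p(1)\Big\}+\frac{\xi_n(x)}{\sqrt N},\tag{2.2.5}$$
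*where the $\xi_n(x)$ converge jointly in distribution to independent normal variables with mean zero and variances $V(x)=\sigma^2(x)h(x)^{-1}\int K^2$.*

This expansion contains the limit results of Section B2.2.

**Corollary 2.2.1.** *Let the conditions of Theorem 2.2.1 hold for the window widths below.*

- *(I) If $\gamma^m\sqrt N\to\lambda<\infty$, then $\sqrt N\{\hat g(x)-g(x)\}\to\mathcal N(\lambda b(x)/h(x),V(x))$.*
- *(II) If $\gamma^m\sqrt N\to\infty$, then $\gamma^{-m}\{\hat g(x)-g(x)\}\to b(x)/h(x)$ in probability.*
- *(III) Let $\hat g_1,\hat g_2$ have widths $\gamma_1=cn^{-1/(2m+k)}$ and $\gamma_2=cn^{-\beta/(2m+k)}$ with $0<\beta<1$, and put $\rho=(\gamma_1/\gamma_2)^m$. Then*
$$n^{m/(2m+k)}\Big\{\frac{\hat g_1(x)-\rho\hat g_2(x)}{1-\rho}-g(x)\Big\}\to\mathcal N(0,c^{-k}V(x)).$$

*In (I) and (III) the limits at distinct points are independent.*

Parts (I) and (II) are read off from (2.2.5). In (III) the terms in $b$ cancel, and the noise term of $\rho\hat g_2$ is negligible because $\rho\to0$ and $\gamma_2\ge\gamma_1$.

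### 2.3 Uniform consistency

Suppose that $Ey_t^2<\infty$ and
$$K(z)=\int e^{-is'z}\psi(s)\,ds,\qquad\psi\text{ bounded and integrable}.\tag{2.3.1}$$
Let $v_t$ be any one of $1$, $y_t^+$, $y_t^-$. With $\operatorname{cov}(U,V)=EU\bar V-EU\,E\bar V$, put
$$c_j(\omega)=\operatorname{cov}\big(v_0e^{i\omega'x_0},\,v_je^{i\omega'x_j}\big).$$
Substituting (2.3.1), as in Parzen (1962), gives
$$E\sup_x\Big|\sum\{v_tK_t(x)-Ev_tK_t(x)\}\Big|\le\int|\psi(s)|\Big\{2n\sum_{j\ge0}|c_j(s/\gamma)|\Big\}^{1/2}ds.\tag{2.3.2}$$
By Cauchy-Schwarz this is $O(\sqrt n)$, provided that
$$\sum_{j\ge0}\int|\psi(s)|\,|c_j(s/\gamma)|\,ds=O(1).\tag{2.3.3}$$
For i.i.d. data only the bounded term $j=0$ is present.

By (2.1.2), the averages $N^{-1}\sum K_t$ and $N^{-1}\sum y_tK_t$ are then uniformly within $O_p(\gamma^m+\sqrt n/N)$ of $h$ and $gh$. On a set $\{h\ge\eta\}$ the function $g$ is bounded, so division gives:

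**Theorem 2.3.1.** *Let Assumption 2.1.1, $Ey_t^2<\infty$, (2.3.1), and (2.3.3) hold, and let $\gamma^k\sqrt n\to\infty$. For every $\eta>0$,*
$$\sup_{h(x)\ge\eta}|\hat g(x)-g(x)|=O_p\Big(\gamma^m+\frac1{\gamma^k\sqrt n}\Big).$$

## 3 The discrete case and the mixed continuous-discrete case

Write $x=(x^{(1)},x^{(2)})\in R^d\times R^{k-d}$ with $0\le d<k$. Let $x_t^{(2)}$ take values in a set $X_2$ whose bounded subsets are finite. We call $\{x:x^{(2)}=a\}$ a cell. Let $h(z,a)$ be $P(x_t^{(2)}=a)$ times the conditional density of $x_t^{(1)}$ at $z$, and let now $N=n\gamma^d\to\infty$. When $d=0$, $h$ is the probability function and integration over $R^d$ means evaluation.

**Assumption 3.1.**

- (I) If $d\ge1$, the conditions of Assumption 2.1.1 hold in the variable $x^{(1)}$ on each cell, with kernel $K(\cdot,0)$. If $d=0$, then $K(0)=1$ and $\sigma^2$ is finite.
- (II) $\sqrt n\sup_{|z_2|>\varepsilon/\gamma}\int|K(z_1,z_2)|dz_1\to0$ for every $\varepsilon>0$.
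- (III) $\sum_{a\in X_2}\sup_z E\{1+|y_t|\mid x_t=(z,a)\}\,h(z,a)<\infty$.

Parts (I) and (II) come from Section B3. Part (III) is the summability condition mentioned in the introduction. It is automatic if $d=0$ or $X_2$ is finite.

Fix $a\in X_2$. The other cells lie at a positive distance from cell $a$. Hence (II) and (III) give, uniformly over $x$ in cell $a$,
$$E\sum(1+|y_t|)\,|K_t(x)|\,I(x_t^{(2)}\ne a)=o(\gamma^d\sqrt n).\tag{3.1}$$
This is $o(\sqrt N)$, so for pointwise results we may replace $K_t(x)$ by
$$K\Big(\frac{x^{(1)}-x_t^{(1)}}{\gamma},0\Big)\,I(x_t^{(2)}=x^{(2)}).\tag{3.2}$$
For these weights (2.1.1) holds within the cell, with $d$ in place of $k$, and weights from different cells have product zero. Section 2.2 therefore applies as written when $d\ge1$. When $d=0$, both $B$ and $f_{2t}$ vanish. The quantity $ER$ in (2.2.4) is then independent of $n$ and tends to zero as $M\to\infty$ by dominated convergence, which is all that was used.

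For uniform results, (III) shows that $\{h\ge\eta\}$ meets only finitely many cells. If $d\ge1$, we keep the original weights. The bound (2.3.2) is unchanged, and (2.1.2) and (3.1) control the means on each cell. Thus:

**Theorem 3.1.** *Let Assumption 3.1 replace Assumption 2.1.1, and form the arrays (2.2.2) with the weights (3.2). If $d\ge1$, Theorems 2.2.1 and 2.3.1 and Corollary 2.2.1 hold with $d$ in place of $k$ in all exponents, and with $b$ and $V$ computed from $K(\cdot,0)$. If $d=0$, Theorem 2.2.1 holds with $N=n$, $V=\sigma^2/h$, and no term in $\gamma^m$.*

## 4 Time series

### 4.1 Preliminaries

For a base process $(w_t)$, let $\phi(r)$ be the supremum of $|P(E_2\mid E_1)-P(E_2)|$ over all $t$, all $E_1\in\sigma(w_s:s\le t-r)$ of positive probability, and all $E_2\in\sigma(w_s:s\ge t)$. With $Z_t=(y_t,x_t)$, let
$$\nu(r)=\sup_tE|Z_t-E(Z_t\mid w_t,\dots,w_{t-r})|^2.$$
The following conditions are those of Bierens.

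**Assumption 4.1.1.** $Z_t$ is strictly stationary, square integrable, and a measurable function of $w_t,w_{t-1},\dots$. Moreover, $\nu(r)=O(e^{-cr})$ for some $c>0$, and $\sum_r\phi(r)^{1/2}<\infty$.

**Assumption 4.1.2.** Condition (2.2.1) holds, and $u_t$ is a component of $w_t$.

Under Assumption 4.1.2 we append $u_t$ to $Z_t$, which does not change $\nu$.

We use the standard mixing inequality (Billingsley 1968, Lemma 1, p. 170):
$$|\operatorname{cov}(U,Y)|\le2\phi(r)^{1/2}\|U\|_2\|Y\|_2\tag{4.1.1}$$
whenever $U$ is a function of $(w_s)_{s\le0}$ and $Y$ is a function of $(w_s)_{s\ge r}$. Put $a_j=2\phi(\lceil j/2\rceil)^{1/2}$, a summable sequence, and choose $\theta\in(0,1)$ with $\nu(\lfloor j/2\rfloor)^{1/2}\le C\theta^{3j}$.

**Lemma 4.1.1.** *Let Assumption 4.1.1 hold. If $U\in L^2$ is a function of $(w_s)_{s\le0}$ and $f$ is Lipschitz, then for $j\ge0$*
$$|\operatorname{cov}(U,f(Z_j))|\le\|U\|_2\big\{a_j\|f(Z_j)\|_2+C\theta^{3j}\operatorname{Lip}f\big\}.$$

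*Proof.* Let $\mathcal G=\sigma(w_{\lceil j/2\rceil},\dots,w_j)$ and $Y=E(f(Z_j)\mid\mathcal G)$. Since $Y$ is an orthogonal projection, $\|Y\|_2\le\|f(Z_j)\|_2$ and
$$\|f(Z_j)-Y\|_2\le\|f(Z_j)-f(E(Z_j\mid\mathcal G))\|_2\le C\theta^{3j}\operatorname{Lip}f.$$
Apply (4.1.1) to $\operatorname{cov}(U,Y)$ and Cauchy-Schwarz to the remainder. ∎

For complex $U$ and $f$ the bound holds up to a constant factor, by separating real and imaginary parts.

### 4.2 Results

In the continuous case put $d=k$ and read $K(\cdot,0)$ as $K$.

**Theorem 4.2.1.** *Let Assumption 4.1.1 hold, together with Assumption 2.1.1 or Assumption 3.1.*

*(I) If $d\ge1$, let $\gamma^d\sqrt n\to\infty$, and let (2.3.1) hold with $\int|s|^\alpha|\psi(s)|ds<\infty$ for some $\alpha>0$. Then, for every $\eta>0$,*
$$\min(\gamma^d\sqrt n,\gamma^{-m})\sup_{h(x)\ge\eta}|\hat g(x)-g(x)|=O_p(1).$$
*If $d=0$, the supremum is $O_p(n^{-1/2})$ without further conditions.*

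*(II) Let Assumption 4.1.2 hold. If $d\ge1$, let $K(\cdot,0)$ be Lipschitz and $n\gamma^d/\log(1/\gamma)\to\infty$. Then the expansion (2.2.5) holds, with independent normal limits at distinct points, and for $d\ge1$ so does Corollary 2.2.1. For $d<k$ these statements are modified as in Theorem 3.1.*

Part II requires only (2.2.3). For $d\ge1$, part I requires only (2.3.3).

*Proof of (2.2.3).* Since $g(x_t)=y_t-u_t$, each array in (2.2.2) has the form $f(Z_t)$, with $f$ a product of bounded Lipschitz functions. The cell indicator in (3.2) is one such function, because it equals $(1-C|x_t^{(2)}-x^{(2)}|)^+$ for large $C$. Thus
$$Ef(Z_t)^2=O(\gamma^d),\qquad \operatorname{Lip}f=O(\gamma^{-2}).$$
There are $O(\log(1/\gamma))$ lags $j$ with $\theta^j>\gamma^{d+2}$. At each of these the autocovariance is $O(\gamma^d)$ by Cauchy-Schwarz. At every other lag, Lemma 4.1.1 bounds it by $C\gamma^d(a_j+\theta^{2j})$. Summation gives (2.2.3) with $\ell=\log(1/\gamma)$.

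If $d=0$, then $f$ does not depend on $n$, and the lemma gives $\ell=1$. This proves part II. ∎

*Proof of (2.3.3).* We first show that, for complex Lipschitz $F$ with $|F|\le1$,
$$|\operatorname{cov}(v_0F(x_0),v_jF(x_j))|\le C(a_j+\theta^j+\theta^{2j}\operatorname{Lip}F).\tag{4.2.1}$$
Split $v_j$ into $\min(v_j,\theta^{-j})$ and $r_j=(v_j-\theta^{-j})^+$. Lemma 4.1.1 applies to the first part, with Lipschitz constant $1+\theta^{-j}\operatorname{Lip}F$. The second part contributes at most
$$Ev_0r_j+Ev_0\,Er_j=\operatorname{cov}(v_0,r_j)+2Ev_0\,Er_j.$$
Here the lemma applies with Lipschitz constant 1, and $Er_j\le\theta^jEv_0^2$. This proves (4.2.1).

If $d=0$, take for $F$ the cell indicator. Then $\operatorname{var}\sum v_tI(x_t=x)=O(n)$, and part I follows from (3.1) because $\{h\ge\eta\}$ is finite.

Now let $d\ge1$. Let $S$ be a Cauchy vector in $R^k$, with density proportional to $(1+|s|^2)^{-(k+1)/2}$ and characteristic function $e^{-|z|}$. Choose an even integer $p\ge2$ with $(k+1)/(p-1)\le\alpha$. As $\psi$ is bounded, Hölder's inequality gives
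$$\int|\psi(s)||c_j(s/\gamma)|ds\le C\Big\{\int|\psi(s)|(1+|s|)^{\alpha}ds\Big\}^{1-1/p}\|c_j(S/\gamma)\|_p .$$
It therefore suffices to prove that, for all $j$ and all $\varepsilon\in(0,1]$,
$$\|c_j(S/\varepsilon)\|_p\le C\big(a_j+\theta^{j/(2p)}\big).\tag{4.2.2}$$

For $\varepsilon\ge\theta^j$ this follows from (4.2.1), the bound $|c_j|\le Ev_0^2$, and
$$E\min(1,\theta^j|S|)^p\le\theta^{j/2}E|S|^{1/2}.$$

Smaller $\varepsilon$ are handled by monotonicity. Put $q(\omega)=|Ev_0e^{i\omega'x_0}|^2$. Since $v_t\ge0$, the function
$$(c_j+q)(\omega)=Ev_0v_je^{i\omega'(x_0-x_j)}$$
is the Fourier transform of a finite positive measure. As $p$ is even, $|c_j+q|^p$ is also the transform of a finite positive measure, say $\mu_j$. Hence
$$\|(c_j+q)(S/\varepsilon)\|_p^p=\int e^{-|z|/\varepsilon}\mu_j(dz)$$
is nondecreasing in $\varepsilon$.

Moreover, if $(v^*,x^*)$ is an independent copy of $(v_0,x_0)$, then
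$$Eq(S/\varepsilon)=Ev_0v^*e^{-|x_0-x^*|/\varepsilon}\le C\varepsilon^d.$$
In the continuous case this holds because $E(v_0\mid x_0=\cdot)\,h\le(1+|g|+\sigma^2)h$ is bounded. In the mixed case it follows from Assumption 3.1(III). Since $q$ is bounded, $\|q(S/\varepsilon)\|_p\le C\varepsilon^{1/p}$. For $\varepsilon<\theta^j$ we conclude that
$$\|c_j(S/\varepsilon)\|_p\le\|(c_j+q)(S/\theta^j)\|_p+C\theta^{j/p}\le\|c_j(S/\theta^j)\|_p+2C\theta^{j/p}.$$
This reduces (4.2.2) to the case $\varepsilon=\theta^j$ and proves part I. ∎

## 5 Why the qualifications are needed

In the examples $m=2$, the base is i.i.d., and the $u_t$ are i.i.d. standard normal, included in the base, and independent of the regressors. Each example meets the printed hypotheses of Theorem B4.2.1.

In the first two examples $k=1$, and $h$ is a smooth, even, compactly supported density that equals 1 near zero. We write $K_0$ for a smooth even density supported in $[-1,1]$.

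### 5.1 The window width

The condition $n\gamma\to\infty$ does not suffice. Let the $e_t$ be i.i.d. uniform on $(0,1)$, and put
$$\mu_t=\min\{e_{t-i}:i\ge0,\ e_{t-i}\le2^{-i}\}.$$
Its distribution function $F$ is continuous. For small $a$ and some $c>0$,
$$F(a)\ge1-(1-a)^{\log_2(1/a)}\ge ca\log(1/a).$$
Let $G(a)=\int_{-a}^ah$, and let $x_t=\pm G^{-1}(F(\mu_t))$ with independent fair signs. Put $y_t=u_t$. Then $x_t$ has density $h$. Lags beyond $r$ affect $x_t$ with probability at most $2^{-r}$, so $\nu(r)=O(2^{-r})$.

Take $K=K_0$, $\gamma=(\log n)^{1/2}/n$, and $a=(\log n)^{-1/4}/n$. For large $n$ we have $F(a)>2\gamma=G(\gamma)$. Hence
$$P\big(\min_{1\le t\le n}|x_t|\le\gamma\big)\le P\big(\min_{1\le t\le n}\mu_t\le a\big)\le na+F(a)\to0.$$
With probability tending to one, $\hat g(0)$ is $0/0$, so part II fails.

### 5.2 The kernel

Integrability of the Fourier transforms of $K,\dots,K^4$ does not suffice for either part.

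Let the $e_{t,i}$ be i.i.d. standard normal, and encode each sequence $(e_{t,i})_{i\ge1}$ as one real component of $w_t$. Let $U_t$ have $i$th binary digit $I(e_{t,i}+\dots+e_{t-i+1,i}>0)$. Then $U_t$ is uniform. Put $x_t=H^{-1}(U_t)$, where $H$ is the distribution function of $h$, and $y_t=x_t+u_t$. The first $r$ digits depend only on $w_t,\dots,w_{t-r}$, and $H^{-1}$ is bounded and monotone. Hence $\nu(r)=O(2^{-r})$. Take $\gamma=n^{-1/5}$ and $z_t=x_t/\gamma$.

Let $\mathcal A$ be the Banach algebra of real even functions $A(z)=\int e^{-isz}\chi(s)ds$, with norm $\int|\chi|$. For $\|A\|<1$, the kernel $K\propto K_0(1+A)$ is an even, compactly supported density, and all its powers have integrable transforms.

Suppose that either part held for all these kernels. Then $\hat g(0)=O_p(n^{-3/10})$ for each of them. Since $\sum K_t(0)=O_p(n^{4/5})$ and $\sum u_tK_t(0)=O_p(n^{2/5})$, we get $\sum x_tK_t(0)=O_p(n^{1/2})$. Subtracting the case $A=0$ and rescaling shows that
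$$T_nA=n^{-1/2}\sum x_tK_0(z_t)A(z_t)=O_p(1)\qquad\text{for every }A\in\mathcal A.$$
Pointwise bounded continuous linear maps from a Banach space to a topological vector space are uniformly bounded on bounded sets (Rudin 1991, Theorems 2.4 and 2.6). Applied to the topology of convergence in probability, this gives $T_nA_n=O_p(1)$ for every bounded sequence $A_n$.

Now take $r=n^5$ and the bounded sequence $A_n(z)=zK_0(z)\sin(2\pi2^r\gamma z)$. Digit $i$ changes between consecutive dates with probability $\pi^{-1}\arccos(1-1/i)=O(i^{-1/2})$. So, with probability $1-O(n^{-1/2})$, digits $r+1,\dots,r+n$ are constant throughout the sample. For large $n$, $x_t=U_t-\frac12$ whenever $|z_t|\le1$. Therefore
$$T_nA_n=n^{1/10}\{\sin(2\pi2^rU_1)+o_p(1)\}\,\frac1N\sum z_t^2K_0(z_t)^2.$$
The last average tends in probability to $\int z^2K_0^2>0$, by the proof of (2.2.3). The sine has a fixed distribution with no atom at zero. Thus $|T_nA_n|\to\infty$ in probability, a contradiction.

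### 5.3 The mixed case

Assumption 3.1(III) cannot simply be omitted, even for i.i.d. data. Let $P(x_t^{(2)}=i)=2^{-i-1}$ for $i\ge0$. In cell $i$, let $x_t^{(1)}$ be centered normal with standard deviation $\exp(-e^i)$. Put $y_t=x_t^{(2)}+u_t$, $\gamma=n^{-1/5}$, and
$$K(z_1,z_2)=(2\pi)^{-1/2}(1+z_2^2)^{-1}\exp\{-z_1^2(1+z_2^2)/2\}.$$
Assumption 3.1(I) holds, and so does (II), since $\int K\,dz_1=(1+z_2^2)^{-3/2}$.

This kernel also satisfies (B4.1.13). In a smooth dyadic partition in $z_2$, the piece with $|z_2|\asymp2^r$ has the form $4^{-r}J_r(2^rz_1,2^{-r}z_2)$, with the $J_r$ bounded in Schwartz space. It contributes $O(2^{-r})$ to $\int(1+|s|)|\psi|$. The same argument applies to powers of $K$.

Consider $x=(0,0)$, where $g(x)=0$. With probability tending to one, cell $i=\lceil\log\log n\rceil$ contains at least $cn/\log n$ observations of weight at least $c\gamma^2/i^2$, for some $c>0$. All terms of $B$ are nonnegative, so $B\ge c^2n^{3/5}/\log^2n$. The noise term is $O_p(n^{2/5})$ and the denominator is $O_p(n^{4/5})$. Hence $n^{2/5}\hat g(x)\to\infty$ in probability, and part II fails.

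Part I fails as well. The set $\{h\ge\eta\}$ contains $(0,i)$ for all large $i$, and $g(0,i)=i$, whereas $|\hat g|\le\max_t|y_t|$.

## Appendix

*Proof of Lemma 2.2.1* (McLeish 1974). Replace $\zeta_t$ by $\zeta_tI(\sum_{r<t}\zeta_r^2\le s^2+1)$. This preserves the martingale property and, with probability tending to one, changes no term.

Let $T=\prod(1+i\zeta_t)$. The squared modulus of every partial product is at most $e^{s^2+1}(1+\max_t\zeta_t^2)$. Hence, for large $n$, $T$ is bounded in $L^2$, and successive conditioning gives $ET=1$.

We have $\log(1+ia)=ia+a^2/2+O(|a|^3)$ near zero, and $\sum|\zeta_t|^3\le\max_t|\zeta_t|\sum\zeta_t^2\to0$ in probability. Therefore
$$T-\exp\Big(i\sum\zeta_t+s^2/2\Big)\to0$$
in probability, and by the $L^2$ bound also in $L^1$. Thus $E\exp(i\sum\zeta_t)\to e^{-s^2/2}$. Applying this to every real multiple of the array proves the lemma. ∎
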